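\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf\large\MakeUppercase{Can Iterative Markovian Fitting}\\
\MakeUppercase{converge faster than exponentially?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Fix a finite set $\mathcal{X}$, a grid $0=t_0<t_1<\dots<t_{N+1}=1$ with $N\geq1$, positive distributions $\mu,\nu$ on $\mathcal{X}$, and a positive Markov chain $q\in\mathcal{P}(\mathcal{X}^{N+2})$ with transition matrices $Q_0,\dots,Q_N$. As in \cite{SK}, the marginals and conditionals of a process are told apart by their arguments, and $x_{t_1:t_N}$ is the interior of a trajectory with endpoints $x_0,x_1$. The Schr\"odinger bridge $p^*$ solves
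\begin{equation}\label{SB}
\min_{p\in\Pi_{N+2}(\mu,\nu)}KL(p\|q),
\end{equation}
where $\Pi_{N+2}(\mu,\nu)$ consists of the processes with $x_0\sim\mu$ and $x_1\sim\nu$. It is Markov and has the same bridges $q(x_{t_1:t_N}|x_0,x_1)$ as $q$ \cite[Theorem~3.1]{CSBM}.

Iterative Markovian Fitting (IMF) was introduced in \cite{IDBM,DSBM} and carried over to discrete time in \cite{ASBM,CSBM}. It starts from $p_0=q(x_{t_1:t_N}|x_0,x_1)\eta(x_0,x_1)$, where $\eta$ is any coupling of $\mu$ and $\nu$, and alternates the \textbf{Markov} and \textbf{reciprocal} projections
\begin{equation}\label{IMF}
p_{k+\frac12}=p_k(x_0)\prod_{n=0}^Np_k(x_{t_{n+1}}|x_{t_n}),\qquad
p_{k+1}=q(x_{t_1:t_N}|x_0,x_1)\,p_{k+\frac12}(x_0,x_1).
\end{equation}
Let $\varepsilon_q,\varepsilon_\mu,\varepsilon_\nu$ be the smallest values of $q(x_{t_1:t_N}|x_0,x_1)$, $\mu$, $\nu$, and let $m:=\varepsilon_q^{N+2}\varepsilon_\mu\varepsilon_\nu$. Sokolov and Korotin \cite[Lemma~2 and Theorem~1]{SK} proved that $p^*\geq m$ and
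\begin{equation}\label{upper}
KL(p_k\|p^*)\leq\bigl(1-m^3/4\bigr)^{k-1}KL(p_0\|p^*),\qquad k\geq1.
\end{equation}
Exponential bounds are also known in several Gaussian settings \cite{IPMF}, and in continuous time for strongly or weakly log-concave marginals and a long horizon \cite{GCD}.

These results bound the error from above. They do not say whether some runs of IMF are faster than exponential, or even reach $p^*$ after finitely many iterations. Rectified flow, the noiseless relative of IMF, reaches its limit in one iteration on the line \cite{RF}. For Sinkhorn's algorithm, Cohen and Nathanson \cite{CN} showed that a doubly stochastic limit attained after finitely many scalings is attained after at most two. To our knowledge the question has not been raised for IMF. We show that \textbf{IMF either stops or converges at an exactly exponential rate}, we find the chains $q$ for which it can stop, and we show that, unlike Sinkhorn's algorithm, \textbf{it can stop after any prescribed number of iterations}.

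For a real matrix $\xi$ on $\mathcal{X}^2$, let $\xi_n$ be the marginal at times $(t_n,t_{n+1})$ of the signed measure $q(x_{t_1:t_N}|x_0,x_1)\xi(x_0,x_1)$. Put $\gamma_q:=\min_{\|\xi\|_1=1}\max_{0\leq n\leq N}\|\xi_n\|_1$, where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

\begin{theorem}\label{main}
\emph{(i)} For all $q,\mu,\nu,\eta$, either $p_k=p^*$ for some $k$, or there are $c>0$ and $0<\lambda<1$ such that $KL(p_k\|p^*)=(c+o(1))\lambda^{2k}$.

\emph{(ii)} If at most one of $Q_0,\dots,Q_N$ is singular, then $\gamma_q>0$, and for all $\mu,\nu,\eta$ and $k$
\[
KL(p_k\|p^*)\geq m\,(m\gamma_q^2)^{2k}\,KL(p_0\|p^*).
\]
If at least two are singular, then for all $\mu,\nu$ there is $\eta$ with $p_0\neq p_1=p^*$.

\emph{(iii)} For every $K\geq1$ there are $\mathcal{X},q,\mu,\nu,\eta$, with $N=1$, such that $p_{K-1}\neq p_K=p^*$.
\end{theorem}

If $q$ is a continuous-time chain with bounded rates observed on the grid, every $Q_n$ is invertible. Then (ii) and \eqref{upper} place the error of every run with $p_0\neq p^*$ between two exponentials.

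Let $\pi_k,\pi^*$ be the laws of $(x_0,x_1)$ under $p_k,p^*$, and let $\E$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to $L^2(p^*)$. Set $h_k:=\pi_k/\pi^*-1$ and $e_k:=\|h_k\|$. Let $P$ be the orthogonal projection onto the space $\mathcal{M}$ of sums $\sum_nf_n(x_{t_n},x_{t_{n+1}})$, and let $R:=\E[\,\cdot\,|x_0,x_1]$. The ranges of $P$ and $R$ are the annihilators of the subspaces $L_A$ and $L_B$ of \cite{SK}. Since $p^*$ has the bridges of $q$,
\[
p_k=(1+h_k)p^*,\qquad 1+h_{k+1}=R(p_{k+\frac12}/p^*).
\]
On functions of $(x_0,x_1)$ the operator $T:=RP$ is self-adjoint and positive semidefinite, because $\langle Tf,g\rangle=\langle Pf,Pg\rangle$. The number $\lambda$ in (i) will be one of its eigenvalues.

\begin{lemma}\label{overshoot}
$\langle h_k,h_{k+1}\rangle\geq KL(p_{k+\frac12}\|p^*)$ for every $k\geq0$.
\end{lemma}
\begin{proof}
Let $g:=p_{k+\frac12}/p^*$. Both processes are Markov, so $\ln g\in\mathcal{M}$. The Markov projection preserves the laws of consecutive pairs, hence
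\[
KL(p_{k+\frac12}\|p^*)=\sum p_k\ln g\leq\sum p_k\,(g-1)=\langle1+h_k,Rg-1\rangle=\langle h_k,h_{k+1}\rangle.\qedhere
\]
\end{proof}

For alternating orthogonal projections the errors form a log-convex sequence. The next lemma keeps this property for IMF up to a relative error that does not depend on the marginals or on how close the $Q_n$ are to singular. The use of logarithmic convexity to exclude fast decay is classical for evolution equations \cite{AN}.

\begin{lemma}\label{logconvex}
There is $C$, depending only on $N$ and $\varepsilon_q$, such that $e_k\leq1/C$ implies
\[
\|h_{k+1}-Th_k\|\leq Ce_k^2,\qquad e_ke_{k+2}\geq(1-Ce_k)\,e_{k+1}^2.
\]
\end{lemma}
\begin{proof}
The constant $C$ may grow from line to line. Write $\varepsilon:=\varepsilon_q$ and $z:=x_{t_1:t_N}$. We use only that $p^*$ is Markov and that
\begin{equation}\label{comparable}
q(z|x_0,x_1)\geq\varepsilon\,q(z|x_0',x_1')\quad\text{for all }z,x_0,x_1,x_0',x_1'.
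\end{equation}
The identity $\pi^*(x_0,x_1)q(z|x_0,x_1)p^*(z)=p^*(x_0,z)p^*(z,x_1)$ and \eqref{comparable} give $\pi^*\leq\varepsilon^{-2}\mu\otimes\nu$.

For $0\leq n\leq N$ put
\[
a_n:=\E[h_k|x_{t_n},x_{t_{n+1}}],\qquad b_n:=\E[h_k|x_{t_n}],\qquad u_n:=\frac{a_n-b_n}{1+b_n},\qquad U_k:=\sum_nu_n.
\]
Here $1+a_n$ and $1+b_n$ are ratios of marginals of $p_k$ and $p^*$, and $b_0=0$. Thus $p_{k+\frac12}/p^*=\prod_n(1+u_n)$. The two processes have the same laws of $x_0$ and of $x_1$, and no consecutive pair contains both endpoints. So \eqref{comparable} shows that $1+a_n$ and $1+b_n$ lie in $[\varepsilon,1/\varepsilon]$, whence $|u_n|\leq\varepsilon^{-2}$. It also gives $|b_n|\leq\varepsilon^{-1}\E|h_k|\leq e_k/\varepsilon$.

Let $\mathcal{M}_n$ be the space of functions of $(x_{t_n},x_{t_{n+1}})$ with zero mean given $x_{t_n}$. The functions of $x_0$ and the spaces $\mathcal{M}_0,\dots,\mathcal{M}_N$ span $\mathcal{M}$, and they are mutually orthogonal by the Markov property. Therefore $Ph_k=\sum_n(a_n-b_n)=U_k+\sum_nb_nu_n$. Since $u_n$ and $b_nu_n$ lie in $\mathcal{M}_n$,
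\begin{equation}\label{PU}
\|U_k\|^2=\sum_n\|u_n\|^2,\qquad\|Ph_k-U_k\|\leq Ce_k\|U_k\|.
\end{equation}

Expanding the product, we have $h_{k+1}=RU_k+r_k$ with $|r_k|\leq C\sum_{i<j}R|u_iu_j|$. If $i<j$, then $u_i$ does not depend on $x_1$ and $u_j$ does not depend on $x_0$. By Cauchy--Schwarz and \eqref{comparable},
\[
(R|u_iu_j|)^2\leq R(u_i^2)\,R(u_j^2)\leq\varepsilon^{-2}\,\E[u_i^2|x_0]\,\E[u_j^2|x_1].
\]
Integrating against $\pi^*\leq\varepsilon^{-2}\mu\otimes\nu$ yields
\begin{equation}\label{remainder}
\|r_k\|\leq C\|U_k\|^2.
\end{equation}

Now let $e_k$ be small. Then \eqref{PU} gives $\|U_k\|\leq2e_k$. The first assertion follows from \eqref{PU} and \eqref{remainder}, and so does $e_{k+1}\leq Ce_k$. Moreover,
\begin{align*}
e_ke_{k+1}&\geq\langle h_k,h_{k+1}\rangle=\langle Ph_k,U_k\rangle+\langle h_k,r_k\rangle\geq(1-Ce_k)\|U_k\|^2,\\
e_{k+1}e_{k+2}&\geq(1-Ce_{k+1})\|U_{k+1}\|^2\geq(1-Ce_k)\|Ph_{k+1}\|^2,\\
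\|U_k\|\,\|Ph_{k+1}\|&\geq\langle U_k,h_{k+1}\rangle=e_{k+1}^2-\langle r_k,h_{k+1}\rangle\geq(1-Ce_k)e_{k+1}^2.
\end{align*}
The second line is the first line and \eqref{PU} at step $k+1$. The third uses $\|r_k\|\leq Ce_ke_{k+1}$, which follows from \eqref{remainder} and the first line. Multiplying the first two lines and applying the third gives $e_ke_{k+1}^2e_{k+2}\geq(1-Ce_k)e_{k+1}^4$. This is the second assertion if $e_{k+1}>0$, and otherwise there is nothing to prove.
\end{proof}

\begin{lemma}\label{singular}
$\gamma_q>0$ if and only if at most one of $Q_0,\dots,Q_N$ is singular.
\end{lemma}
\begin{proof}
Let $Q_{<n}:=Q_0\cdots Q_{n-1}$ and $Q_{>n}:=Q_{n+1}\cdots Q_N$, empty products being the identity. Put $H(x_0,x_1):=\xi(x_0,x_1)/q(x_1|x_0)$. Then $\xi_n$ is the entrywise product of the positive matrix $Q_n$ and $Q_{<n}^\top HQ_{>n}^\top$. If all transition matrices except possibly $Q_n$ are invertible, then $\xi_n=0$ forces $\xi=0$, and $\gamma_q>0$ by compactness.

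If $Q_i$ and $Q_j$ are singular with $i<j$, choose nonzero vectors $u,v$ with $Q_{<i+1}^\top u=0$ and $Q_{>i}v=0$. Then $Q_{<n}^\top u=0$ for $n>i$ and $Q_{>n}v=0$ for $n\leq i$. So $H=uv^\top$ gives $\xi\neq0$ with every $\xi_n=0$.
\end{proof}

We turn to the example for (iii), with $N=1$ and $K\geq2$. In this construction $\E$ is the mean on a finite probability space $(\Omega,\mu)$, and a \emph{density} is a strictly positive function of mean $1$. A \emph{kernel} is a function on $\Omega^2$. Kernels are multiplied pointwise, $(f\otimes g)(x,y):=f(x)g(y)$, and $h[f](x):=\sum_yh(x,y)f(y)\mu(y)$.

A \emph{middle state} $z$ consists of a weight $w_z>0$ and two densities $\alpha_z,\beta_z$. A finite set of middle states with $\sum_zw_z\,\alpha_z\otimes\beta_z=1$ defines a positive Markov chain
\[
q(x,z,y)=w_z\,\alpha_z(x)\mu(x)\,\beta_z(y)\mu(y)
\]
whose endpoints have law $\mu\otimes\mu$. So $p^*=q$ for $\nu=\mu$. If $h_k$ is symmetric, then \eqref{IMF} reads
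\begin{equation}\label{step}
h_{k+1}=\sum_zw_z\Psi_z(h_k),\qquad
\Psi_z(h):=\frac{\alpha_z(1+h[\beta_z])\otimes\beta_z(1+h[\alpha_z])}{1+\E(\alpha_z\,h[\beta_z])}-\alpha_z\otimes\beta_z.
\end{equation}
We arrange the middle states in levels. Level $k$ reacts only to the error at iteration $k$. It converts that error into a part to which no state reacts and a part to which only level $k+1$ reacts.

Put $\kappa_0:=1/2$ and, for $0\leq k\leq K-2$,
\[
\epsilon_k:=\frac{\kappa_k^2}{20000},\qquad
\delta_k:=\begin{cases}\epsilon_k,&k<K-2,\\0,&k=K-2,\end{cases}\qquad
\kappa_{k+1}:=\frac{\epsilon_k^5\delta_k\kappa_k^2}{48}.
\]
Thus $0<\kappa_k\leq2^{-k-1}$ for $k\leq K-2$, and $\kappa_{K-1}=0$. Let $(\Omega,\mu)$ be the product space with the following independent coordinates: a uniform colour $\iota\in\{1,2,3\}$, uniform signs $\sigma_0,\dots,\sigma_{K-1}$, and mean-zero variables $\zeta_k\in\{-\epsilon_k,1/\epsilon_k\}$ for $k\leq K-2$. Then $\E\zeta_k^2=1$ and $\E|\zeta_k|\leq2\epsilon_k$. The functions $\phi_k:=1+\zeta_k>0$ and $\psi_k:=1-\zeta_k$ satisfy
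\begin{equation}\label{orth}
\E\phi_k=1,\qquad\E\phi_k\psi_k=0.
\end{equation}
Let $\chi(x,y):=\one\{\iota(x)\neq\iota(y)\}$. The errors $h_0,\dots,h_{K-1}$ will be the nonzero symmetric kernels
\[
g_0:=\kappa_0\chi\,\sigma_0^{\otimes2},\qquad
g_{k+1}:=\chi\Bigl(\kappa_{k+1}\sigma_{k+1}^{\otimes2}+\frac{\epsilon_k^5\kappa_k}{4}(\sigma_k\psi_k)^{\otimes2}\Bigr),\quad0\leq k\leq K-2.
\]
The words \emph{even} and \emph{odd} refer to reversing all the signs at once. A kernel is even if it is even in each argument separately. Each $g_j$ is odd in each argument, so $g_j[f]=0$ for even $f$.

Every positive even kernel $\Gamma$ is a finite sum $\sum w\,\alpha\otimes\beta$ with $w>0$ and even densities $\alpha,\beta$. Indeed, for small $d\geq0$ the functions $\one_O+d$, where $O$ runs over the orbits of the sign reversal, form a basis of the even functions. The coefficients of $\Gamma$ in the tensor square of this basis are positive for $d=0$, hence also for small $d>0$. We call such a sum a \emph{decomposition} of $\Gamma$. In the next two lemmas $k\leq K-2$ is fixed and is omitted from $\kappa_k,\epsilon_k,\delta_k,\zeta_k,\phi_k,\psi_k$.

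\begin{lemma}\label{family}
There is a finite family of tuples $(w,s,t,\alpha,\beta)$, with $w>0$, $|s|,|t|\leq1$ and even densities $\alpha,\beta$, such that
\begin{gather*}
\sum wt^2\alpha=\sum ws^2\beta=\phi,\qquad\sum w\,\alpha\otimes\beta\leq\epsilon^{-2},\\
\sum wst\,\alpha\otimes\beta=D:=\chi\Bigl(\delta(\sigma_k\sigma_{k+1})^{\otimes2}-\frac{24}{\kappa}(\zeta\otimes1+1\otimes\zeta)\Bigr).
\end{gather*}
\end{lemma}
\begin{proof}
Write $D=F+F^\top$ with the even kernel $F:=\chi\bigl(\frac\delta2(\sigma_k\sigma_{k+1})^{\otimes2}-\frac{24}\kappa\zeta\otimes1\bigr)$. Set $b:=25|\zeta|/\kappa$ and $\tau:=\kappa/100$. Since $\delta\leq\epsilon\leq|\zeta|$, we have $|F|<b\otimes1$. Decompose the two kernels $(b\otimes1\pm F)/(2\tau)$ and give their terms the labels $(s,t)=(1,\pm\tau)$. These tuples satisfy
\[
\sum wst\,\alpha\otimes\beta=F,\qquad\sum wt^2\alpha=\tau b=\frac{|\zeta|}{4},\qquad
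\sum ws^2\beta=\frac{\E b}{\tau}\leq\frac{5000\,\epsilon}{\kappa^2}=\frac14.
\]
The even function $f:=\phi-\tau b-\E b/\tau$ is positive at both values of $\zeta$. Add the tuple $(\E f,0,1,f/\E f,1)$. Then, for every tuple $(w,s,t,\alpha,\beta)$ obtained so far, add $(w,t,s,\beta,\alpha)$. The required equalities now hold. Finally, $\sum w\,\alpha\otimes\beta=(b/\tau+f)\otimes1+1\otimes(b/\tau+f)\leq\epsilon^{-2}$, because $b/\tau\leq1/(8\epsilon^2)$ and $f\leq2/\epsilon$.
\end{proof}

For $l\in\{1,2,3\}$ let $\phi^l:=3\cdot\one\{\iota=l\}\,\phi$. Each tuple of Lemma \ref{family} produces six middle states, indexed by $l$ and a common sign $\pm$:
\[
w_z=\frac{\epsilon^5w}{6},\qquad
\alpha_z=\frac{\alpha+\phi^l\pm s\,\sigma_k\phi^l}{2},\qquad
\beta_z=\frac{\beta+\phi^l\pm t\,\sigma_k\phi^l}{2}.
\]
These states form the level $Z_k$.

\begin{lemma}\label{level}
The sum $\sum_{z\in Z_k}w_z\Psi_z(g_j)$ equals $g_{k+1}$ if $j=k$ and vanishes for all other $j\leq K-1$. The kernel $M_k:=\sum_{z\in Z_k}w_z\,\alpha_z\otimes\beta_z$ is even and smaller than $2^{-k-1}$.
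\end{lemma}
\begin{proof}
By \eqref{orth} and the independence of the coordinates, $g_j[\sigma_k\phi^l]=0$ for $j\neq k$. In that case $g_j[\alpha_z]=g_j[\beta_z]=0$, so $\Psi_z(g_j)=0$. For $j=k$ we get
\[
g_k[\beta_z]=\pm t\,v_l,\qquad g_k[\alpha_z]=\pm s\,v_l,\qquad v_l:=\tfrac\kappa2\,\sigma_k\one\{\iota\neq l\}.
\]
The supports of $\phi^l$ and $v_l$ are disjoint, so $\alpha_zv_l=\alpha v_l/2$ and $\beta_zv_l=\beta v_l/2$. These functions are odd, hence the denominator in \eqref{step} equals $1$. The average of $\Psi_z(g_k)$ over the two signs is
\[
\tfrac14\bigl(t^2\,\alpha v_l\otimes\sigma_k\phi^l+s^2\,\sigma_k\phi^l\otimes\beta v_l+st\,\alpha v_l\otimes\beta v_l\bigr).
\]
The average over $l$ of $v_l\otimes\sigma_k\phi^l$ is $\frac\kappa2\chi\,(\sigma_k\otimes\sigma_k\phi)$, and that of $\chi\,v_l^{\otimes2}$ is $\frac{\kappa^2}{12}\chi\,\sigma_k^{\otimes2}$. Using Lemma \ref{family} and $D=\chi D$, we obtain
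\[
\sum_{z\in Z_k}w_z\Psi_z(g_k)=\epsilon^5\sigma_k^{\otimes2}\Bigl(\frac\kappa4\chi\,\phi^{\otimes2}+\frac{\kappa^2}{48}D\Bigr).
\]
This is $g_{k+1}$, because $\phi^{\otimes2}-2(\zeta\otimes1+1\otimes\zeta)=\psi^{\otimes2}$.

The average of $\alpha_z\otimes\beta_z$ over the signs is $\frac14(\alpha+\phi^l)\otimes(\beta+\phi^l)+\frac{st}4(\sigma_k\phi^l)^{\otimes2}$. The last term drops out of $M_k$, since $\sum wst$ is the mean of $D$ under $\mu\otimes\mu$, which is zero. So $M_k$ is even. Each of $\sum w\,\alpha\otimes\beta$, $\sum w\alpha$, $\sum w\beta$, $\sum w$ is at most $\epsilon^{-2}$, and $\phi^l\leq6/\epsilon$. Hence $M_k\leq\frac14\epsilon^3(1+6/\epsilon)^2<13\epsilon<\kappa\leq2^{-k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Delta_k:=\|\pi_k-\pi^*\|_1$. The entries of $\pi_k-\pi^*$ are at most $\Delta_k/2$ in absolute value, and $\pi^*\geq m$. Together with Pinsker's inequality this gives
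\begin{equation}\label{norms}
\langle h_j,h_k\rangle\leq\frac{\Delta_j\Delta_k}{2m},\qquad
\frac{\Delta_k^2}{2}\leq KL(p_k\|p^*)\leq e_k^2\leq\frac{\Delta_k^2}{2m}.
\end{equation}

(i) Suppose that $e_k>0$ for all $k$. By \eqref{upper} and \eqref{norms}, $\lambda:=\limsup_ke_k^{1/k}<1$, so $\sum_ke_k<\infty$. Choose $k_0$ with $Ce_k\leq1/2$ for $k\geq k_0$. For these $k$, Lemma \ref{logconvex} gives
\[
\frac{e_{k+1}}{e_k}\geq\frac{e_{k_0+1}}{e_{k_0}}\prod_{j\geq k_0}(1-Ce_j)>0.
\]
Hence $\lambda>0$. Take $\theta\in(\lambda^2,\lambda)$ that is not an eigenvalue of $T$. By Lemma \ref{logconvex}, $h_{k+1}=Th_k+O(\theta^k)$. So the component of $h_k$ in the eigenspace of an eigenvalue $\rho$ is $O(\theta^k)$ if $\rho<\theta$, and is $\rho^kf_\rho+O(\theta^k)$ for some $f_\rho$ if $\rho>\theta$. By the definition of $\lambda$, some $f_\rho$ is nonzero, and the largest such $\rho$ equals $\lambda$. Thus $\lambda^{-k}h_k\to f_\lambda\neq0$. Since $KL(p_k\|p^*)=(\frac12+o(1))e_k^2$, the claim holds with $c=\|f_\lambda\|^2/2$.

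(ii) Suppose that at most one $Q_n$ is singular. Then $\gamma_q>0$ by Lemma \ref{singular}. For $\xi=\pi_k-\pi^*$, the matrices $\xi_n$ are marginals of $p_{k+\frac12}-p^*$. Pinsker's inequality, Lemma \ref{overshoot} and \eqref{norms} yield
\[
\frac{\gamma_q^2\Delta_k^2}{2}\leq KL(p_{k+\frac12}\|p^*)\leq\langle h_k,h_{k+1}\rangle\leq\frac{\Delta_k\Delta_{k+1}}{2m}.
\]
So $\Delta_k\geq(m\gamma_q^2)^k\Delta_0$, and \eqref{norms} turns this into the stated bound.

If two of the $Q_n$ are singular, Lemma \ref{singular} provides $\xi\neq0$ with every $\xi_n=0$. In particular both marginals of $\xi$ vanish. After scaling $\xi$ down, $\eta:=\pi^*+\xi$ is a coupling of $\mu$ and $\nu$. The processes $p_0\neq p^*$ have the same laws of consecutive pairs, so $p_{\frac12}=p_1=p^*$.

(iii) Let $K\geq2$. By Lemma \ref{level}, the kernel $1-\sum_kM_k$ is positive and even. Take as middle states the terms of a decomposition of this kernel, together with $Z_0,\dots,Z_{K-2}$. Then $\sum_zw_z\,\alpha_z\otimes\beta_z=1$. The added states have even densities, so $\Psi_z(g_j)=0$ for them.

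Start from $\eta:=(1+g_0)\,\mu\otimes\mu$, which is a coupling because $|g_0|\leq1/2$ and $g_0$ is odd in each argument. By \eqref{step} and Lemma \ref{level}, $h_k=g_k\neq0$ for $k\leq K-1$, and $h_K=0$. To have one state space $\mathcal{X}$ at all three times, split points of $\Omega$, or middle states, into identical copies that share their mass, until the two sets have equal size. This does not change \eqref{step}. For $K=1$, start the example with $K=2$ from $\pi_1$.
\end{proof}

We close with three remarks on infinite state spaces. First, the proof of Lemma \ref{logconvex} applies whenever $p^*$ is Markov and the bridge densities satisfy \eqref{comparable}, as they do for Brownian motion on a compact connected manifold. There too, a run that does not stop has $\limsup_ke_k^{1/k}>0$. This is clear if $\sum_ke_k=\infty$, and otherwise it follows as in (i).

Second, without \eqref{comparable} this can fail. Carry out the construction above with infinitely many levels and $\delta_k=\epsilon_k$. Perform each decomposition on the finitely many coordinates involved, and decompose each kernel $2^{-k-1}-M_k$ separately. Then $h_k=g_k\neq0$ for every $k$, while $\sup|h_{k+1}|\leq\kappa_k^2$ decays doubly exponentially.

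Third, IMF on a finite grid with Brownian reference in $\mathbb{R}^d$ \cite{ASBM} never stops, provided $p^*$ is Markov with Brownian bridges and $0<KL(p_0\|p^*)<\infty$. Indeed, the chain rule gives the standard identity
\[
KL(p_k\|p^*)=KL(p_k\|p_{k+\frac12})+KL(p_{k+\frac12}\|p^*),
\]
whose terms are finite by induction and data processing. If $p_{k+1}=p^*$, the first term on the right is at least $KL(\pi_k\|\pi^*)=KL(p_k\|p^*)$, so $p_{k+\frac12}=p^*$. Then $(x_0,x_{t_1})$ has the same law under $p_k$ and $p^*$. Under both, $x_{t_1}$ is $(1-t_1)x_0+t_1x_1$ plus independent Gaussian noise of the same variance. Dividing the characteristic functions gives $p_k=p^*$, and by induction $p_0=p^*$.

\footnotesize
\begin{thebibliography}{10}

\bibitem{AN}
Shmuel Agmon and Louis Nirenberg.
\newblock Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space.
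\newblock {\em Communications on Pure and Applied Mathematics}, 20:207--229, 1967.

\bibitem{CN}
Alex Cohen and Melvyn~B. Nathanson.
\newblock Sinkhorn limits in finitely many steps.
\newblock {\em Linear Algebra and its Applications}, 589:1--8, 2020.

\bibitem{GCD}
Marta Gentiloni~Silveri, Giovanni Conforti, and Alain Durmus.
\newblock Exponential convergence guarantees for Iterative Markovian Fitting.
\newblock arXiv:2510.20871, 2025.

\bibitem{ASBM}
Nikita Gushchin, Daniil Selikhanovych, Sergei Kholkin, Evgeny Burnaev, and Alexander Korotin.
\newblock Adversarial Schr\"odinger bridge matching.
\newblock {\em Advances in Neural Information Processing Systems}, 37:89612--89651, 2024.

\bibitem{IPMF}
Sergei Kholkin, Grigoriy Ksenofontov, et~al.
\newblock Diffusion \& adversarial Schr\"odinger bridges via Iterative Proportional Markovian Fitting.
\newblock arXiv:2410.02601, 2024.

\bibitem{CSBM}
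Grigoriy Ksenofontov and Alexander Korotin.
\newblock Categorical Schr\"odinger bridge matching.
\newblock In {\em International Conference on Machine Learning}, 2025.

\bibitem{RF}
Xingchao Liu, Chengyue Gong, and Qiang Liu.
\newblock Flow straight and fast: learning to generate and transfer data with rectified flow.
\newblock In {\em International Conference on Learning Representations}, 2023.

\bibitem{IDBM}
Stefano Peluchetti.
\newblock Diffusion bridge mixture transports, Schr\"odinger bridge problems and generative modeling.
\newblock {\em Journal of Machine Learning Research}, 24(374):1--51, 2023.

\bibitem{DSBM}
Yuyang Shi, Valentin De~Bortoli, Andrew Campbell, and Arnaud Doucet.
\newblock Diffusion Schr\"odinger bridge matching.
\newblock {\em Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem{SK}
K.~O. Sokolov and A.~A. Korotin.
\newblock Exponential convergence rate for Iterative Markovian Fitting.
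\newblock arXiv preprint, August 2025.

\end{thebibliography}

\end{document}
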